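\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{ass}[thm]{Assumption}
\makeatletter
\@ifundefined{proof}{\newenvironment{proof}
  {\par\noindent\textit{Proof:}\ }{\hfill$\square$\par}}{}
\makeatother

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vect}{vec}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\el}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\LARGE \bf A Sharp Volume Guarantee for Ellipsoidal Outer
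Approximation\\ of Minkowski Sums of Matrix Ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noise bounds in data-driven control often take the form of a Minkowski
sum of matrix ellipsoids. Existing methods minimize the volume of an
enclosing matrix ellipsoid, but do not compare it with the volume of the
sum. This paper asks how large the sum itself is. The best enclosing
matrix ellipsoid can overestimate its volume by an arbitrary factor, even
for two $2\times2$ summands. We show that an ordinary ellipsoid always
does well. For every sum with nonempty interior in $\R^{q\times r}$, one
determinant maximization under linear matrix inequalities (LMIs) gives an
enclosing ellipsoid with at most $c_d^{\,d}$ times the volume of the sum,
where $d=qr$ and $c_d<\sqrt{\pi e/2}<2.07$. The constant $c_d$ is optimal
for every $q$ and $r$, and it is attained exactly when the sum is a
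parallelepiped. The result holds for all full-dimensional linear images
of spectral-norm balls, and thus extends Ball's sharp theorem on zonoids
to the noncommutative setting. The proof rests on a new lower bound for
the volume of a convex body in terms of the distances from a Gaussian
vector to its dilates. As an application, we bound the volume lost by the
LMI-optimal matrix ellipsoid explicitly in terms of its weights.
\end{abstract}

\section{INTRODUCTION}

Set-based estimation and control replace complicated uncertainty sets by
simple sets that contain them. The standard example is the enclosure of a
Minkowski sum of ellipsoids in one ellipsoid~\cite{durieu,boyd}. Volume
is a common criterion for choosing the enclosure, and for vector-valued
uncertainty it comes with a guarantee. A sum of ellipsoids is a zonoid,
that is, a limit of sums of segments. By a theorem of Ball~\cite{ball},
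no full-dimensional zonoid fills a smaller fraction of its minimum-volume
enclosing ellipsoid than the cube does.

In data-driven control, the uncertain object is a noise matrix, and prior
knowledge is expressed by quadratic matrix inequalities
(QMIs)~\cite{waarde}. Their solution sets are matrix ellipsoids.
Instantaneous bounds, element-wise bounds, and superposed noise sources
all lead to Minkowski sums of such sets. Kaminaga and
Sasahara~\cite{ks1,ks2} enclose the sum in a single matrix ellipsoid.
They prove in~\cite{ks2} that minimizing its volume under the S-procedure
LMI is equivalent to a convex problem in scalar weights.

This raises a question that the minimization does not answer: what is the
volume of the sum that is being enclosed? Without it, one cannot tell
whether an optimal enclosure is a tight one. Ball's theorem does not
apply, because a matrix ellipsoid is an affine image of a spectral-norm
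ball and is generally not a zonoid. In fact, we will see that enclosing
matrix ellipsoids admit no guarantee at all.

We determine the volume up to a constant per dimension. The tool is a
determinant maximization problem with two matrix multipliers for each
summand. Its solution is an ordinary ellipsoid in the space of
$q\times r$ matrices. If the sum has a nonempty interior, then
\[
 \left(\frac{\text{volume of the ellipsoid}}
            {\text{volume of the sum}}\right)^{1/d}
 \le c_d<\sqrt{\frac{\pi e}{2}},
\]
where $d=qr$ and $c_d$ is the corresponding ratio for a cube and its
circumscribed ball. The bound does not depend on the number, sizes, or
conditioning of the summands. Equality holds only for parallelepipeds,
such as the set given by element-wise bounds, and for those no ellipsoid
does better. The worst case is therefore the same as for vectors.

The main step is an inequality for arbitrary convex bodies. It bounds the
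volume from below by an integral of squared Gaussian distances, with
equality only for centered cubes. For a sum of matrix ellipsoids, this
integral is controlled by the fourth moment of a Gaussian matrix. That
moment obeys the same bound as in the scalar case, so nothing is lost to
noncommutativity.

We then return to the matrix ellipsoid of~\cite{ks2} and bound its loss
by an explicit expression in its weights. For element-wise and
instantaneous bounds, the loss per dimension is of order
$\sqrt{\min(q,r)}$. For a common energy bound on disjoint time windows of
length at least $r$, it is at most $c_d$.

\subsection*{Related Work}

The sharp result for zonoids follows from Ball's volume
inequality~\cite{ball} in the position of Lewis~\cite{lewis}. Transport
proofs, $L_p$ versions, and equality cases are given
in~\cite{barthe,lyz}. We borrow from Barthe~\cite{barthe} the strategy of
mapping Gaussian space into the body and bounding the Jacobian. His map
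acts on each scalar summand separately. Ours is an average of
nearest-point maps and needs no product structure.

Sums of affine images of Hermitian spectral-norm balls are called
operatopes by O'Reilly and Chandrasekaran~\cite{oreilly}, and our theorem
covers the full-dimensional ones. The best earlier volume guarantee that
we know for such bodies has an unspecified universal constant. It follows
from the cotype~2 property of the nuclear norm~\cite{tomczak} and the
theorems of Bourgain and Milman~\cite{bm}. Volume asymptotics for whole
Schatten balls are found in~\cite{kpt}. Ercan~\cite{ercan} bounds volume
ratios for images of the nuclear-norm ball, which form a different class.

Two-sided multipliers come from the noncommutative Grothendieck
inequality~\cite{pisier,haagerup}, and the associated semidefinite
relaxations are studied in~\cite{nemirovski,nrv}. Truncating singular
values and estimating the remainder by a fourth moment is also a known
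device in that subject~\cite{hm,nrv}. These works bound norms and
quadratic forms rather than volumes. Gaussian integration by parts is
applied to nearest-point maps in~\cite{meyer}, and integrals over scales
involving such maps are used for Gaussian widths in~\cite{pathak}. To our
knowledge, the volume inequality of Section~\ref{sec:gauss} and the sharp
guarantee of Section~\ref{sec:main} are new.

\subsection*{Notation and Organization}

We write $|x|$ for the Euclidean norm, $\norm{X}$ for the spectral norm,
and $\mathbb{B}_{q,r}=\{X\in\R^{q\times r}\mid\norm{X}\le1\}$. Volumes of
sets of matrices are taken after the column-stacking map $\vect$. The
symbols $\preceq$, $\otimes$, and $\bigoplus$ stand for the semidefinite
order, the Kronecker product, and the Minkowski sum. The $a$th coordinate
vector is $e_a$, $x_+=\max(x,0)$, and $\dist$ is the Euclidean distance.
With $\omega_d=\pi^{d/2}/\Gamma(d/2+1)$, the volume of the unit ball in
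$\R^d$, we set
\[
 c_d\coloneqq\tfrac12\sqrt d\,\omega_d^{1/d}.
\]
Since $\Gamma(x+1)>(x/e)^x$, we have $c_d<\sqrt{\pi e/2}$.

Section~\ref{sec:pre} recalls the approximation of~\cite{ks2}, and
Section~\ref{sec:prob} states the problem and our relaxation.
Section~\ref{sec:gauss} proves the inequality for general convex bodies.
Section~\ref{sec:main} derives the volume guarantees.
Section~\ref{sec:examples} evaluates them for standard noise models, and
Section~\ref{sec:conclusion} closes with their limitations.

\section{PRELIMINARIES}\label{sec:pre}
\subsection{Matrix Ellipsoids and Their Sums}

For $C\in\R^{q\times r}$ and positive definite $Q\in\R^{q\times q}$ and
$R\in\R^{r\times r}$, the associated matrix ellipsoid is
\begin{align*}
 \el(C,Q,R)&\coloneqq\{X\mid(X-C)^\top Q^{-1}(X-C)\preceq R\}\\
 &=C+Q^{1/2}\mathbb{B}_{q,r}R^{1/2}.
\end{align*}
Its volume is $\det(R\otimes Q)^{1/2}\vol\mathbb{B}_{q,r}$. The triangle
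inequality gives
\begin{equation}\label{e:sym}
 \pm X\in\el(C,Q,R)\ \Rightarrow\ \norm{Q^{-1/2}XR^{-1/2}}\le1.
\end{equation}

Let $\el(C_k,Q_k,R_k)\subset\R^{q_k\times r_k}$,
$F_k\in\R^{q\times q_k}$, and $G_k\in\R^{r_k\times r}$ be given for
$k=1,\dots,K$. The set of interest is
\[
 \cT\coloneqq\bigoplus_{k=1}^KF_k\el(C_k,Q_k,R_k)G_k
 =\bar C+\bigoplus_{k=1}^KA_k\mathbb{B}_{q_k,r_k}B_k,
\]
where $\bar C=\sum_kF_kC_kG_k$, $A_k=F_kQ_k^{1/2}$, and
$B_k=R_k^{1/2}G_k$. In control applications, $q$ is the data length and
each row of $X\in\cT$ is a noise sample of dimension $r$.

\subsection{Outer Approximation by a Matrix Ellipsoid}

For positive weights $\alpha_1,\dots,\alpha_K$, put
\[
 Q(\alpha)=\sum_k\alpha_k^{-1}A_kA_k^\top,\qquad
 R(\alpha)=\sum_k\alpha_kB_k^\top B_k.
\]
Under Assumption~\ref{ass} below, these matrices are positive definite,
and $\el(\alpha)\coloneqq\el(\bar C,Q(\alpha),R(\alpha))$ contains $\cT$.
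It is shown in~\cite{ks2} that the smallest matrix ellipsoid certified by
the matrix S-procedure is found by solving
\begin{equation}\label{prb:alpha}
 \min_{\alpha>0}\ r\log\det Q(\alpha)+q\log\det R(\alpha),
\end{equation}
and that this objective is convex in $(\log\alpha_k)_k$.

\section{PROBLEM FORMULATION AND RELAXATION}\label{sec:prob}
\subsection{Problem Setting and Assumptions}

We work under the same assumption as~\cite{ks2}.

\begin{ass}\label{ass}
The interior of $\cT$ is nonempty, and none of the matrices $F_k$, $G_k$
vanishes.
\end{ass}

Let $d=qr$. The \emph{loss} of a set $\mathcal{S}\supseteq\cT$ is
\[
 \rho(\mathcal{S})\coloneqq(\vol\mathcal{S}/\vol\cT)^{1/d}.
\]
We seek a tractable enclosure whose loss is bounded independently of the
data. Such an enclosure also estimates $\vol\cT$, and hence the loss of
every other enclosure. The first observation is that it cannot be a
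matrix ellipsoid.

\begin{prp}\label{prp:bad}
Let $q=r=K=2$, $\bar C=0$, $A_1=B_1=\diag(1,\epsilon)$, and
$A_2=B_2=\diag(\epsilon,1)$ with $\epsilon>0$. Then every matrix
ellipsoid containing $\cT$ has loss at least $1/(2\sqrt\epsilon)$.
\end{prp}
\begin{proof}
Put $a=1+\epsilon^2$. Every $X\in\cT$ has diagonal entries in $[-a,a]$
and off-diagonal entries in $[-2\epsilon,2\epsilon]$, so
$\vol\cT\le64a^2\epsilon^2$. Since $\pm aI\in\cT$, taking determinants
in~\eqref{e:sym} gives $\det Q\det R\ge a^4$ for any enclosing
$\el(C,Q,R)$. The set $\mathbb{B}_{2,2}$ contains the Frobenius unit
ball, whose volume is $\pi^2/2>4$. Thus $\vol\el(C,Q,R)\ge4a^4$, and the
ratio of volumes is at least $1/(16\epsilon^2)$.
\end{proof}

It is convenient to treat a larger class of sets. Let $\cY$ be the space
of block diagonal matrices $Y=\diag(Y_1,\dots,Y_K)$ with
$Y_k\in\R^{q_k\times r_k}$, and let $\cB=\{Y\in\cY\mid\norm{Y}\le1\}$.
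For any $d\ge1$ and any surjective linear map $L:\cY\to\R^d$, define
\[
 \cZ\coloneqq L(\cB).
\]
The choice $L(Y)=\vect\sum_kA_kY_kB_k$ gives $\cZ=\vect(\cT-\bar C)$, and
Assumption~\ref{ass} makes this map surjective. Other choices give the
full-dimensional linear images of $\cT-\bar C$, such as error sets of
linear estimators.

\subsection{Approximation Based on Two-Sided Multipliers}

Membership in $\cB$ can be written as $YY^\top\preceq I$ or as
$Y^\top Y\preceq I$. We attach multipliers $U=\diag(U_1,\dots,U_K)$ and
$V=\diag(V_1,\dots,V_K)$ to both descriptions, where
$U_k\in\R^{q_k\times q_k}$ and $V_k\in\R^{r_k\times r_k}$. For
$M\in\R^{d\times d}$, consider the condition
\begin{equation}\label{e:LMI}
 L(Y)^\top ML(Y)\le\tr(UYY^\top)+\tr(VY^\top Y)\quad\forall Y\in\cY.
\end{equation}
If $\Lambda$ is the matrix of $L$ acting on the stacked vectors
$\vect Y_k$, then~\eqref{e:LMI} is the LMI
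\[
 \Lambda^\top M\Lambda\preceq
 \diag_{k=1}^K(I_{r_k}\otimes U_k+V_k\otimes I_{q_k}).
\]
Our relaxation is the convex problem
\begin{equation}\label{prb:main}
 \max_{M\succ0,\ U,V\succeq0}\log\det M
 \quad\text{s.t.}\quad\eqref{e:LMI},\ \ \tr U+\tr V\le d.
\end{equation}
For $Y\in\cB$, the right-hand side of~\eqref{e:LMI} is at most
$\tr U+\tr V$. Every feasible point therefore satisfies
\begin{equation}\label{e:contain}
 \cZ\subseteq\cO(M)\coloneqq\{x\in\R^d\mid x^\top Mx\le d\}.
\end{equation}

We call a finite family $S=(S_j)$ in $\cY$ \emph{admissible} if
\[
 \sum_jS_jS_j^\top\preceq I,\qquad\sum_jS_j^\top S_j\preceq I,
\]
and we write $\Sigma(S)=\sum_jL(S_j)L(S_j)^\top$. These families are the
dual variables of~\eqref{prb:main}.

\begin{lem}\label{lem:dual}
Suppose that $L$ is surjective. Then~\eqref{prb:main} has an optimal
solution. For any optimal $(M,U,V)$, some admissible family satisfies
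$\Sigma(S)=M^{-1}$, and every admissible family satisfies
$\det\Sigma(S)\le\det M^{-1}$.
\end{lem}
\begin{proof}
The multipliers are bounded, and then so is $M$ because $L$ is onto. The
feasible set is thus compact once singular $M\succeq0$ are included.
Suitable small multiples of the identity matrices are strictly feasible.
Hence the maximum is attained at some $M\succ0$, and Slater's condition
provides Lagrange multipliers $\Xi\succeq0$ for the LMI and
$\lambda\ge0$ for the trace constraint.

Write $\Xi=\sum_j\xi_j\xi_j^\top$, and let $S_j\in\cY$ be the matrix with
stacked vector $\xi_j$. The Lagrangian is
\begin{multline*}
 \log\det M-\tr(M\Sigma(S))+\lambda d\\
 +\tr U\Bigl(\sum_jS_jS_j^\top-\lambda I\Bigr)
 +\tr V\Bigl(\sum_jS_j^\top S_j-\lambda I\Bigr).
\end{multline*}
An optimal $(M,U,V)$ maximizes it over $M\succ0$ and block diagonal
$U,V\succeq0$, with maximum value $\log\det M$. It follows that
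$\Sigma(S)=M^{-1}$, that both block diagonal matrices in parentheses are
negative semidefinite, and that the last two terms vanish. The value then
gives $-d+\lambda d=0$. Thus $\lambda=1$, and $S$ is admissible.

For any admissible family, summing~\eqref{e:LMI} over $Y=S_j$ gives
$\tr(M\Sigma(S))\le d$. The arithmetic--geometric mean inequality yields
$\det(M\Sigma(S))\le1$.
\end{proof}

\emph{Remark (Role of the two multipliers):} Let $r=r_k=1$ and $B_k=1$.
Replacing $(U_k,V_k)$ by $(0,V_k+\tr U_k)$ preserves feasibility. With
$V_k=d\alpha_k$, the constraints become $dM^{-1}\succeq Q(\alpha)$ and
$\sum_k\alpha_k\le1$. Thus~\eqref{prb:main}, like~\eqref{prb:alpha},
extends the problem of~\cite{durieu}. In general, neither multiplier can
be removed. For $\cT=\mathbb{B}_{1,r}$, imposing $U=0$ forces
$M\preceq V$ and gives loss $\sqrt r$. The transposed example rules out
$V=0$.

\section{VOLUME BOUNDS FROM GAUSSIAN DISTANCES}\label{sec:gauss}

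Let $\cC\subset\R^d$ be a compact convex set with the origin in its
interior, and let $g$ be a standard Gaussian vector in $\R^d$. Define
\[
 u(x)\coloneqq\int_0^\infty t\,\dist(x,t\cC)^2\,dt,\qquad
 J(\cC)\coloneqq\E\,u(g).
\]
The integrand vanishes once $t$ exceeds a fixed multiple of $|x|$. A
change of variables gives $u(ax)=a^4u(x)$ and $J(a\cC)=a^{-2}J(\cC)$ for
$a>0$, and $0<J(\cC)<\infty$. We will repeatedly use
\begin{equation}\label{e:twelve}
 \int_0^\infty t(\sigma-t)_+^2\,dt=\frac{\sigma^4}{12},\qquad\sigma\ge0.
\end{equation}
In particular, $J([-1,1]^d)=d/4$.

We show that cubes minimize $J$ among bodies of a given volume. The
following lemma reduces a determinant to a trace. The matrices in it need
not commute or increase with $t$.

\begin{lem}\label{lem:det}
Let $D_t$, $t>0$, be a measurable family of symmetric $d\times d$
matrices with $0\preceq D_t\preceq I$ and $D_t=I$ for all large $t$. Set
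\begin{equation}\label{e:WH}
 W=\int_0^\infty te^{-t^2/2}D_t\,dt,\quad
 H=2\int_0^\infty t(I-D_t)\,dt.
\end{equation}
Then $\log\det W\ge-\frac12\tr H$. If equality holds, then for almost
every $t$, $D_t$ is the spectral projector of $H$ for the eigenvalues
smaller than $t^2$.
\end{lem}
\begin{proof}
Let $W_z=\int_z^\infty te^{-t^2/2}D_t\,dt$ for $z\ge0$. Then
$0\prec W_z\preceq e^{-z^2/2}I$, with equality on the right for large
$z$. The function $\ell(z)=\log\det W_z+\frac d2z^2$ is locally Lipschitz
and vanishes for large $z$. Almost everywhere,
\begin{equation}\label{e:ell}
 \ell'(z)=z\tr(I-D_z)-z\tr\bigl[(e^{-z^2/2}W_z^{-1}-I)D_z\bigr].
\end{equation}
The last trace is nonnegative because both factors are positive
semidefinite. Hence
$\log\det W=-\int_0^\infty\ell'(z)\,dz\ge-\frac12\tr H$.

If equality holds, the last trace in~\eqref{e:ell} is zero for almost
every $z$. For such $z$,
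\[
 \im D_z\subseteq\cN_z\coloneqq\ker(e^{-z^2/2}I-W_z).
\]
Since $e^{-z^2/2}I-W_z=\int_z^\infty te^{-t^2/2}(I-D_t)\,dt$, the space
$\cN_z$ consists of the vectors fixed by $D_t$ for almost every $t>z$.
These spaces increase to $\R^d$, so they are constant between finitely
many jumps. Between two jumps, almost every $D_t$ fixes $\cN_t$ and has
its image in $\cN_t$. It is therefore the orthogonal projector onto
$\cN_t$. By~\eqref{e:WH}, $H$ equals $\tau^2I$ on the orthogonal
increment of $\cN_t$ at a jump $\tau>0$, and it vanishes on
$\bigcap_{t>0}\cN_t$. This proves the last claim.
\end{proof}

\begin{thm}\label{thm:gauss}
Let $\cC\subset\R^d$ be compact and convex with the origin in its
interior. Then
\begin{equation}\label{e:gauss}
 \vol\cC\ge\bigl(d/J(\cC)\bigr)^{d/2}.
\end{equation}
\end{thm}
\begin{proof}
Both sides scale in the same way, so we assume $J(\cC)=d/4$ and prove
$\vol\cC\ge2^d$.

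Let $p_t(x)$ be the point of $t\cC$ nearest to $x$. The map $p_t$ is
$1$-Lipschitz and is the gradient of the convex function
$\frac12(|x|^2-\dist(x,t\cC)^2)$. Its Jacobian $D_t(x)$ therefore exists
for almost every $x$ as a symmetric matrix with
$0\preceq D_t(x)\preceq I$. Since $D_t(x)=D_1(x/t)$, it is jointly
measurable. By Fubini's theorem, for almost every $x$ it exists for
almost every $t$. Moreover, $p_t$ is the identity near $x$ when $t$
exceeds a fixed multiple of $|x|$. Thus Lemma~\ref{lem:det} applies at
almost every $x$. Denote the matrices in~\eqref{e:WH} by $W(x)$ and
$H(x)$.

We first compute the mean of $\tr H$. The gradient
$\nabla u(x)=2\int_0^\infty t(x-p_t(x))\,dt$ is locally Lipschitz, and
dominated convergence gives $\nabla^2u=H$ almost everywhere. Both
$\nabla u$ and $H$ grow at most polynomially. Gaussian integration by
parts and Euler's identity for $u$ yield
\begin{equation}\label{e:stein}
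 \E\tr H(g)=\E\,g^\top\nabla u(g)=4J(\cC)=d.
\end{equation}

Next, define
\[
 \Theta(x)\coloneqq\sqrt{2/\pi}\int_0^\infty te^{-t^2/2}p_t(x)\,dt.
\]
We have $p_t(x)/t\in\cC$ and
$\sqrt{2/\pi}\int_0^\infty t^2e^{-t^2/2}\,dt=1$, so $\Theta(x)\in\cC$.
For $x\ne y$, the product $(x-y)^\top(p_t(x)-p_t(y))$ is nonnegative for
all $t$ and positive for large $t$. Hence $\Theta$ is injective. It is
also Lipschitz, with Jacobian $\sqrt{2/\pi}\,W(x)$ almost everywhere. The
area formula, Lemma~\ref{lem:det}, and Jensen's inequality now give
\begin{align}
 \vol\cC&\ge(2/\pi)^{d/2}\int_{\R^d}\det W(x)\,dx\notag\\
 &=2^d\,\E\bigl[e^{|g|^2/2}\det W(g)\bigr]\notag\\
 &\ge2^d\,\E\exp\bigl(\tfrac12|g|^2-\tfrac12\tr H(g)\bigr)\ge2^d,
 \label{e:chain}
\end{align}
since the exponent has mean zero by~\eqref{e:stein}.
\end{proof}

The same argument identifies the extremal bodies.

\begin{prp}\label{prp:eq}
Equality holds in~\eqref{e:gauss} if and only if $\cC$ is an orthogonal
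image of $[-a,a]^d$ for some $a>0$.
\end{prp}
\begin{proof}
Such cubes give equality by~\eqref{e:twelve}. Conversely, let
$J(\cC)=d/4$ and $\vol\cC=2^d$, so that all steps of~\eqref{e:chain} are
equalities. Equality in Jensen's inequality gives
\begin{equation}\label{e:lap}
 \tr H(x)=|x|^2
\end{equation}
almost everywhere. Then $u(x)-|x|^4/(4d+8)$ is weakly harmonic on $\R^d$
and hence smooth. Being homogeneous of degree four, it is a polynomial.
We may therefore regard $H=\nabla^2u$ as a matrix of quadratic forms.
Equality in Lemma~\ref{lem:det} shows that, for almost every $(x,t)$,
\begin{equation}\label{e:spec}
 D_t(x)=\mathbf{1}_{[0,t^2)}(H(x)),
\end{equation}
where the right-hand side denotes the spectral projector.

Choose a point where $H$ has the largest possible number of distinct
eigenvalues. On a small ball $\Omega$ around it, these eigenvalues keep
their multiplicities and stay in disjoint closed intervals. In any gap
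between consecutive intervals, choose $t^2$ such that~\eqref{e:spec}
holds for almost every $x$. Then $D_t$ agrees almost everywhere on
$\Omega$ with a smooth field $\Pi$ of orthogonal projectors. Since $p_t$
is a gradient, $\Pi$ is a Hessian, and the trilinear form
$a^\top(\partial_c\Pi)b$ is symmetric in $(a,b,c)$. Differentiating
$\Pi^2=\Pi$ shows that the form vanishes when $a,b$ both lie in $\im\Pi$
or both lie in $\ker\Pi$. Among any three vectors taken from these two
spaces, two lie in the same one. The form is therefore zero, and $\Pi$ is
constant on $\Omega$.

It follows that $H$ is diagonal on $\Omega$ in a fixed orthonormal basis.
Being polynomial, it is diagonal everywhere. In these coordinates, all
mixed second derivatives of $u$ vanish, so $H(x)=\diag_j(\mu_jx_j^2)$ for
some constants $\mu_j$. By~\eqref{e:lap}, $\mu_j=1$. Fix $t$ for
which~\eqref{e:spec} holds almost everywhere. Then
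$D_t(x)=\diag_j(\mathbf{1}_{|x_j|<t})$, and $p_t(0)=0$. Hence $p_t$ clips
each coordinate to $[-t,t]$, and its range $t\cC$ is $[-t,t]^d$.
\end{proof}

\section{VOLUME GUARANTEES}\label{sec:main}
\subsection{Sharp Guarantee for the Ordinary Ellipsoid}

To apply Theorem~\ref{thm:gauss}, we need a known moment estimate; see,
e.g.,~\cite{hm,nrv} for its variants. We include the proof.

\begin{lem}\label{lem:four}
Let $S$ be admissible, and let $Z=\sum_j\gamma_jS_j$ with independent
standard Gaussian $\gamma_j$. Then $\E(ZZ^\top)^2\preceq3I$ and
$\E(Z^\top Z)^2\preceq3I$.
\end{lem}
\begin{proof}
Put $T_{ij}=S_iS_j^\top$. Pairing the Gaussian factors gives
\[
 \E(ZZ^\top)^2=\Bigl(\sum_iT_{ii}\Bigr)^2+\sum_{i,j}T_{ij}T_{ji}
 +\sum_{i,j}T_{ij}^2.
\]
The first term is at most $I$. So is the second, which equals
$\sum_iS_i(\sum_jS_j^\top S_j)S_i^\top$. The second term minus the third
is $\frac12\sum_{i,j}(T_{ij}-T_{ji})(T_{ij}-T_{ji})^\top\succeq0$. This
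proves the first bound, and transposition gives the other.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Suppose that $L:\cY\to\R^d$ is surjective, and let $(M,U,V)$
solve~\eqref{prb:main}. Then $\cZ\subseteq\cO(M)$ and
\begin{equation}\label{e:main}
 \vol\cZ\ge2^d(\det M)^{-1/2}=c_d^{-d}\vol\cO(M).
\end{equation}
Equality holds if and only if $\cZ$ is a parallelepiped. In that case, no
ellipsoid containing $\cZ$ has smaller volume than $\cO(M)$. Moreover,
every admissible family $S$ satisfies
\begin{equation}\label{e:cert}
 \vol\cZ\ge2^d\sqrt{\det\Sigma(S)}.
\end{equation}
\end{thm}
\begin{proof}
Containment is~\eqref{e:contain}, and
$\vol\cO(M)=\omega_dd^{d/2}(\det M)^{-1/2}$ gives the identity
in~\eqref{e:main}. Set $\cC=M^{1/2}\cZ$, which has the origin in its
interior. By Lemma~\ref{lem:dual}, there is an admissible family with
$\Sigma(S)=M^{-1}$. For the matrix $Z$ of Lemma~\ref{lem:four}, the
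vector $g=M^{1/2}L(Z)$ is then standard Gaussian in $\R^d$.

Take a singular value decomposition $Z=\sum_i\sigma_ia_ib_i^\top$ block
by block, and let $Z_t=\sum_i\min(\sigma_i,t)a_ib_i^\top$. Then
$Z_t\in t\cB$, so $M^{1/2}L(Z_t)\in t\cC$. Applying~\eqref{e:LMI} to
$Y=Z-Z_t$ gives
\[
 \dist(g,t\cC)^2\le\sum_i(\sigma_i-t)_+^2\,
 (a_i^\top Ua_i+b_i^\top Vb_i).
\]
We multiply by $t$, integrate using~\eqref{e:twelve}, and take
expectations. Lemma~\ref{lem:four} yields
\begin{align*}
 J(\cC)&\le\tfrac1{12}\bigl[\tr\bigl(U\,\E(ZZ^\top)^2\bigr)
 +\tr\bigl(V\,\E(Z^\top Z)^2\bigr)\bigr]\\
 &\le\tfrac14(\tr U+\tr V)\le d/4.
\end{align*}
Theorem~\ref{thm:gauss} now gives $\vol\cC\ge2^d$, which
is~\eqref{e:main}. Inequality~\eqref{e:cert} follows from the last part
of Lemma~\ref{lem:dual}.

If $\vol\cC=2^d$, then equality holds in~\eqref{e:gauss}. By
Proposition~\ref{prp:eq}, $\cC$ is a cube, so $\cZ$ is a parallelepiped.
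Conversely, let $\cZ=T[-1,1]^d$ with $T$ invertible. Since $\cZ=-\cZ$, an
enclosing ellipsoid still contains $\cZ$ after its center is moved to the
origin. Write it as $\cO(M')$. Averaging over the vertices of $\cZ$ gives
$\tr(T^\top M'T)\le d$, so $|\det T|\le(\det M')^{-1/2}$. Thus
$\vol\cO(M')\ge c_d^{\,d}\vol\cZ$. Together with~\eqref{e:main}, this
proves both the equality and the minimality.
\end{proof}

Under Assumption~\ref{ass}, the translate of $\cO(M)$ to $\bar C$ thus
encloses $\cT$ with loss at most $c_d$. The box
$\bigoplus_{a,b}e_a[-1,1]e_b^\top$ is a sum of matrix ellipsoids, so the
constant cannot be improved for any $q$ and $r$. An exact solution
of~\eqref{prb:main} is not needed for rigorous bounds: every feasible
point bounds $\vol\cT$ from above by~\eqref{e:contain}, and every
admissible family bounds it from below by~\eqref{e:cert}.

\emph{Remark (Consequences in convex geometry):} With $1\times1$ blocks,
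$\cZ$ is an arbitrary centered full-dimensional sum of segments, and we
recover Ball's theorem. The unit ball of symmetric matrices is the image
of $\mathbb{B}_{n,n}$ under $Y\mapsto(Y+Y^\top)/2$. The complex unit ball
is the image of $\mathbb{B}_{2n,2n}$ under averaging with the conjugate
by the complex structure, and the Hermitian ball is obtained by combining
the two maps. Theorem~\ref{thm:main} therefore covers every
full-dimensional real or complex operatope in the sense
of~\cite{oreilly}. Also, the unit ball of any $d$-dimensional space of
matrices with the nuclear norm is a polar body $\cZ^\circ$. It contains
the ellipsoid $\cO(M)^\circ$. The Blaschke--Santal\'o inequality
$\vol\cZ\vol\cZ^\circ\le\omega_d^2$ then gives
$\vol\cZ^\circ\le c_d^{\,d}\vol\cO(M)^\circ$. We do not claim that this
last bound is sharp.

\subsection{Guarantee for the Optimal Matrix Ellipsoid}

Solving~\eqref{prb:main} determines the loss of $\el(\alpha)$ within the
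factor $c_d$. An upper bound is also available without solving any LMI.
Let $\alpha$ solve~\eqref{prb:alpha}, and define
\begin{gather*}
 \hat A_k=\alpha_k^{-1/2}Q(\alpha)^{-1/2}A_k,\qquad
 P_k=\hat A_k\hat A_k^\top,\\
 \hat B_k=\alpha_k^{1/2}B_kR(\alpha)^{-1/2},\qquad
 N_k=\hat B_k^\top\hat B_k.
\end{gather*}
Then $\sum_kP_k=I_q$ and $\sum_kN_k=I_r$. The derivative of the objective
in~\eqref{prb:alpha} with respect to $\log\alpha_k$ is
$q\tr N_k-r\tr P_k$. Since it vanishes, we may set
$w_k=\tr P_k/q=\tr N_k/r>0$. Finally, let $m=\min(q,r)$ and
\[
 \Psi=\sum_k\frac{N_k\otimes P_k}{w_k},\quad
 s=\min_k\min\Bigl(\frac{\tr P_k}{\norm{P_k}},
                   \frac{\tr N_k}{\norm{N_k}}\Bigr).
\]

\begin{thm}\label{thm:matrix}
Suppose that Assumption~\ref{ass} holds and that $\alpha$
solves~\eqref{prb:alpha}. Then $\Psi\succ0$ and
\[
 \rho(\el(\alpha))\le c_d\sqrt{m/s}\,(\det\Psi)^{-1/d}.
\]
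\end{thm}
\begin{proof}
The map $X\mapsto Q(\alpha)^{-1/2}(X-\bar C)R(\alpha)^{-1/2}$ preserves
ratios of volumes. It sends $\el(\alpha)$ to $\mathbb{B}_{q,r}$ and,
after vectorization, sends $\cT$ to $\cZ$ with
$L(Y)=\vect\sum_k\hat A_kY_k\hat B_k$. Since $L$ is onto,
$\Lambda\Lambda^\top=\sum_kN_k\otimes P_k\succ0$, and hence $\Psi\succ0$.

For $1\le a\le q$ and $1\le b\le r$, put
\[
 S_{ab}=\sqrt{s/d}\,\diag_{k=1}^K
 \bigl(w_k^{-1}\hat A_k^\top e_ae_b^\top\hat B_k^\top\bigr).
\]
The $k$th block of $\sum_{a,b}S_{ab}S_{ab}^\top$ is
$s(\tr N_k)\hat A_k^\top\hat A_k/(dw_k^2)$. Its norm is at most
$\tr N_k\tr P_k/(dw_k^2)=1$. The same calculation applies to
$\sum_{a,b}S_{ab}^\top S_{ab}$, so the family is admissible. Furthermore,
$L(S_{ab})=\sqrt{s/d}\,\Psi\vect(e_ae_b^\top)$, which gives
$\Sigma(S)=(s/d)\Psi^2$. By~\eqref{e:cert},
\[
 (\vol\cZ)^{1/d}\ge2\sqrt{s/d}\,(\det\Psi)^{1/d}.
\]
On the other hand, $\mathbb{B}_{q,r}$ lies in the Frobenius ball of
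radius $\sqrt m$, so $(\vol\mathbb{B}_{q,r})^{1/d}\le2c_d\sqrt{m/d}$.
Dividing the two estimates proves the claim.
\end{proof}

The bound separates two sources of loss. The factor $\sqrt{m/s}$ is large
when some summand has low effective rank. The factor $(\det\Psi)^{-1/d}$
is at least one because $\tr\Psi=d$, and it reflects the correlation
between the left and right shapes of the summands. If all $B_k^\top B_k$
are proportional, then $N_k=w_kI$ and $\Psi=I$, so this factor
disappears.

\section{ANALYTICAL COMPARISONS}\label{sec:examples}

We compare the two kinds of enclosure for three noise models. In each of
them, the ordinary ellipsoid has loss at most $c_d$. We will use
\begin{equation}\label{e:ball}
 (\vol\mathbb{B}_{q,r})^{1/d}\ge2\sqrt{m/d},
\end{equation}
which is~\eqref{e:cert} for $L=\vect$ and
$S_{ab}=\sqrt{m/d}\,e_ae_b^\top$.

\subsection{Element-Wise and Instantaneous Bounds}

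Let $\cT=[-1,1]^{q\times r}$, with one summand per entry. It contains
$\pm xy^\top$ for all sign vectors $x$ and $y$. By~\eqref{e:sym}, any
enclosing $\el(C,Q,R)$ satisfies
$(x^\top Q^{-1}x)(y^\top R^{-1}y)\le1$. Averaging gives
$\tr(R\otimes Q)^{-1}\le1$, and hence $\det(R\otimes Q)^{1/d}\ge d$.
By~\eqref{e:ball}, every enclosing matrix ellipsoid has loss at least
$\sqrt m$. Equal weights are stationary for~\eqref{prb:alpha}, hence
optimal, and they give $s=1$ and $\Psi=I$. Therefore,
\[
 \sqrt m\le\rho(\el(\alpha))\le c_d\sqrt m.
\]

Next, let $\cT$ consist of the matrices whose rows have Euclidean norm at
most one, with one summand per row. Then
$(\vol\cT)^{1/d}=\omega_r^{1/r}=2c_r/\sqrt r$. Since $\cT$ contains
$r^{-1/2}[-1,1]^{q\times r}$, every enclosing matrix ellipsoid has loss
at least $\sqrt m/c_r$. Here all $B_k$ equal $I_r$ and $s=1$, so the
optimal weights satisfy
\[
 \sqrt m/c_r\le\rho(\el(\alpha))\le c_d\sqrt m.
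\]
In both models, Theorem~\ref{thm:matrix} gives the correct order. The
growth with $m$ is caused by the shape of matrix ellipsoids, and a better
containment test cannot remove it.

\subsection{Energy Bounds on Time Windows}

Divide the $q$ rows into disjoint windows of length $h$, and impose
$X_k^\top X_k\preceq I_r$ on the block $X_k$ of each window. Then
$B_k=I_r$, and $P_k$ is a projector of rank $h$. Hence $\Psi=I$,
$s=\min(h,r)$, and the optimal weights satisfy
\[
 \rho(\el(\alpha))\le c_d\sqrt{\frac{\min(q,r)}{\min(h,r)}}.
\]
Once each window has at least as many samples as the noise has
components, the matrix ellipsoid of~\cite{ks2} has loss below $2.07$ for
every number of windows.

\section{CONCLUSIONS}\label{sec:conclusion}

One convex program determines the volume of a full-dimensional Minkowski
sum of matrix ellipsoids within a factor $c_d<\sqrt{\pi e/2}$ per
dimension. It does so through an ordinary enclosing ellipsoid. No
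ellipsoidal enclosure has a better worst-case guarantee, and
parallelepipeds are the only extremal sums. The same argument bounds the
loss of the optimal matrix ellipsoid directly from its weights. The
program is larger than the scalar problem of~\cite{ks2}, and its
ellipsoid is generally not a QMI set in the noise matrix. It therefore
cannot be inserted directly into controller design based on the matrix
S-procedure, and our guarantees concern volume rather than closed-loop
performance. Using this tighter enclosure for synthesis remains open.

\end{document}
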